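# Sharp Causal Bounds with Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sharp bounds on the effect of an intervention in a discrete causal graph with exogenous context variables and an unrestricted hidden confounder. The known linear programs (LPs) for this problem can be exponentially larger than the table of observed probabilities. We give an LP with fewer variables than the table has entries, whose bounds are always valid. We prove that they are exactly sharp when the context variables act weakly enough, provided some treatment is reached by all instruments. This condition is necessary, and it is automatic for one treatment or one instrument. We then characterize the graphs for which the bounds have a closed form, obtained by setting the instruments one at a time. In all other graphs the sharp bounds require feedback rules that follow no temporal order. The same criterion decides, for weak instruments, when the dual integrality conjecture of Shridharan and Iyengar holds. In particular, the conjecture is false.

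## 1 Introduction

What do instruments tell us about the outcome $Y(x)$ of an intervention in a large, confounded system? Suppose, for example, that three genetic variants $Z_j$ each shift a biomarker $U_j$, that the biomarkers influence an exposure $X$, and that the exposure influences $Y$:

$$Z_j\to U_j\to X\to Y,\qquad j=1,2,3. \tag{1}$$

A hidden confounder may act on everything except the variants. With one instrument and no biomarkers, Robins (1989) and Manski (1990) showed that

$$\mathbb P(Y(x)=y)\ \ge\ \max_z\, p(x,y\mid z). \tag{2}$$

Balke and Pearl (1994, 1997) obtained sharp bounds from an LP over response functions. These can improve on (2).

Sachs et al. (2022) extended this LP to a large class of graphs. Shridharan and Iyengar (2023) pruned it by merging response functions with the same observable behaviour. They also proposed a closed form for a subclass, and conjectured that the dual LP always has an optimum with entries in $\{-1,0,1\}$. Their pruned LP still grows exponentially with the number of values of the context variables.

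More is known for special graphs. Kitagawa (2021) and Song et al. (2024) describe identified sets in the instrumental variable graph, and Boushehrian et al. (2026) show that sharp formulas for the average effect need exponentially many terms there. Rossetto and Antonucci (2026) obtain small LPs when only a causal order is assumed. In general graphs, Kang and Tian (2006) and Finkelstein and Shpitser (2020) derive valid inequalities, and Bellot (2026) studies when sharp bounds are the value of a single LP.

We solve the problem for *weak* instruments, with no restriction on the confounder. Our contributions are the following.

(a) We generalize (2) to an *envelope LP* that is smaller than the data table and valid for all data (Proposition 4).

(b) We prove that the envelope LP is sharp in an explicit neighbourhood of every positive table on which the context has no effect, if and only if a simple graphical condition holds (Theorem 6). The relative radius of this neighbourhood is inverse polynomial in the table size, and no constant radius is possible (Proposition 12).

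(c) We give a necessary and sufficient graphical condition for the envelope to equal a closed form made of sums and maxima (Theorem 9).

(d) We show that the same condition characterizes dual integrality for weak instruments. The conjecture fails on graph (1), with eight binary variables (Theorem 10).

Section 2 fixes the setting and Section 3 proves sharpness. Sections 4 and 5 treat closed forms and dual integrality. Section 6 examines the weakness assumption, and Section 7 concludes.

## 2 Causal Inference Problems

We use the graphs of Shridharan and Iyengar (2023). The observed variables of an acyclic graph $G$ are split into nonempty sets $A$ and $B$. The *context variables* $A$ have no parents. One hidden confounder, independent of them, acts on all of $B$. Each variable has a finite range $\{0,1,\dots\}$ with at least two values. Let $n=|B|$, let $K$ and $D$ be the numbers of joint values of $A$ and $B$, and put $T=KD$.

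A *table* is a real function $\varphi(a,v)$ on the $T$ cells, with norm $\|\varphi\|=\sum_{a,v}|\varphi(a,v)|$. It is *null* if it does not depend on $a$. We write $\mathbf 1$ for the all-ones table and $e(a,v)$ for the indicator of a cell. The data form the table $p(v\mid a)$.

A *type* $t$ assigns to each variable in $B$ a function of its observed parents. It produces an outcome $h_t(a)$ in each context $a$, and its table is $\delta_t=\sum_a e(a,h_t(a))$. A *model* for $p$ is a distribution $q$ on the set $R$ of types with $p=\sum_tq_t\delta_t$. We call $p$ *compatible* if it has a model.

The query sets a nonempty set of treatments $I\subset B$ to $x$ and asks about an outcome $Y\in B\setminus I$. Let $G_I$ be $G$ without the edges into $I$. A variable is *critical* if it is $Y$ or an ancestor of $Y$ in $G_I$.

**Assumption 1.** Every treatment is critical, and every context variable is an ancestor of $Y$ in $G$.

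The first part loses nothing, since other treatments can be dropped from the query. The second is the graphical form of instrument relevance.

Let $W$ be the critical context variables, and call the remaining ones, $Z=A\setminus W$, *instruments*. Write $a=(z,w)$. The query fixes $W=w^0$. Let $Y_t(x)$ be the value of $Y$ under type $t$ when $I=x$ and $W=w^0$. It does not depend on $z$. The sharp bounds $\alpha_L$ and $\alpha_U$ are the minimum and maximum of $q\{t:Y_t(x)=y\}$ over all models for $p$.

## 3 Replacing the LP

### 3.1 The envelope

**Definition 2 (Non-signalling table).** A table is *non-signalling* for a graph if, for every context variable $i$, its marginal on the non-descendants of $i$ does not depend on $a_i$. Its *mass* $|\varphi|=\sum_v\varphi(a,v)$ is then the same for all $a$.

Such tables form a linear space that contains every $\delta_t$.

Let $G'$ be $G$ with $I$, $Y$ and $W$ deleted. Its context variables are $Z$ and its other variables are $B'=B\setminus(I\cup\{Y\})$, whose values we denote by $u$. Let $E_y$ be the set of cells with $w=w^0$, $v_I=x$ and $v_Y=y$. The restriction of a table to $E_y$ is a table for $G'$. For the data it is
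$$p_y(z,u)=p(u,x,y\mid z,w^0).$$

**Definition 3 (Envelope).** For a table $f$ on $G'$, let

$$\beta(f)=\min\{\,|r| : r\ge f,\ r\text{ non-signalling for }G'\,\}. \tag{3}$$

This LP has fewer than $T$ variables and fewer than $(|Z|+1)T$ constraints. It is always feasible, and adding a null table to $f$ adds its mass to $\beta(f)$. For $Z\to X\to Y$, the value $\beta(p_y)$ is the right side of (2).

**Proposition 4.** Every model for $p$ satisfies $\mathbb P(Y(x)=y)\ge\beta(p_y)$ for all $y$.

*Proof.* Let $r(z,u)$ be the probability that $Y=y$ and $B'=u$ when $A=(z,w^0)$ and $I$ is set to $x$. A directed path in $G_I$ that starts at an instrument avoids $I$, $Y$ and $W$. Hence $r$ is non-signalling for $G'$, and its mass is $\mathbb P(Y(x)=y)$. If the treatments already equal $x$, the intervention changes nothing. So $r\ge p_y$. ∎

### 3.2 Sharpness

**Definition 5 (Hub, weak table).** A *hub* is a treatment that every instrument reaches by a directed path containing no other treatment. A positive table $p$ of mass one is *weak* if it is non-signalling for $G$ and

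$$\max_{a,a',v}\,|p(v\mid a)-p(v\mid a')|\ \le\ T^{-6}\min_{a,v}p(v\mid a). \tag{4}$$

By Assumption 1, a hub exists whenever there is one treatment or at most one instrument. Every positive distribution on $B$, however strongly confounded, has a neighbourhood in which all compatible tables are weak.

**Theorem 6 (Sharpness of the envelope).**

(a) Suppose there is a hub and $p$ is weak. Then $p$ is compatible, and the possible laws of $Y(x)$ are exactly the distributions $\pi$ with $\pi(y)\ge\beta(p_y)$ for all $y$. In particular,
$$\alpha_L=\beta(p_y),\qquad \alpha_U=1-\sum_{y'\ne y}\beta(p_{y'}).$$

(b) If there is no hub, there are compatible tables arbitrarily close to the uniform table with $\alpha_L>\beta(p_y)$.

In graph (1), $X$ is a hub. With binary variables, (3) has 64 unknowns.

To prove (a) we need a model in which $Y(x)$ takes one chosen value, say $0$, as often as Proposition 4 allows. Call a type *neutral* if either $Y_t(x)=0$, or its treatments equal $x$ in every context $(z,w^0)$. For a neutral type and $y\ne0$,

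$$Y_t(x)=y\iff \big((z,w^0),\,h_t(z,w^0)\big)\in E_y,\qquad\text{for each }z. \tag{5}$$

The main step is that neutral types are constrained only by linear equations, up to adding a constant. We use Lemma 13 of the Appendix: if $\varphi$ is non-signalling for a graph, then $\varphi+3^n\|\varphi\|\mathbf 1$ is a nonnegative combination of tables of types of that graph.

**Lemma 7.** Let $\varphi$ be non-signalling for $G$, and let $\varphi|_{E_y}$ be non-signalling for $G'$ for every $y\ne0$. Put $\lambda=9n3^nK^4\|\varphi\|$. Then $\varphi+\lambda\mathbf 1$ is a nonnegative combination of tables of neutral types. So is every nonnegative null table.

*Proof.* We start with the last claim. It suffices to find, for each $v$, a neutral type with outcome $v$ in all contexts. If $v_I=x$ or $v_Y=0$, constant functions work. Otherwise choose a treatment $i$ with $v_i\ne x_i$ and a path from $i$ to $Y$ in $G_I$. Each variable after $i$ on the path outputs its value in $v$ if its predecessor does, and a different value otherwise. For $Y$ this different value is $0$. All other functions are constant. Then $Y_t(x)=0$.

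Next we define *detectors*. Write $v=(c,y,d)$, where $d$ gives the proper descendants of $Y$ and $c$ the non-descendants. Fix $(a^*,c)$ with $a^*=(z^*,w^*)$.

- Each proper ancestor $j\in B$ of $Y$ outputs $c_j$ if its parents match $(a^*,c)$, and a different value otherwise.
- The other non-descendants of $Y$ are constant at $c$.
- $Y$ outputs $y^+$ if its parents match, and $y^-$ otherwise.

A mismatch propagates along every directed path to $Y$. By Assumption 1, $Y=y^+$ in context $a^*$ and $Y=y^-$ in all others. Likewise $Y_t(x)=y^+$ if $w^*=w^0$ and $c_I=x$, and $Y_t(x)=y^-$ otherwise.

We now reduce $\varphi$ to zero by adding null tables and subtracting nonnegative combinations of neutral types. Let $\rho=\|\varphi\|$ and $E=\bigcup_{y\ne0}E_y$. A type with $Y_t(x)=0$ has no cell in $E$.

*Step 1: clear $E$.* For each $y\ne0$, apply Lemma 13 to $\varphi|_{E_y}$ in $G'$. Extend the resulting types to $G$ by making the treatments constant at $x$, making $Y$ constant at $y$, and letting all other variables ignore their deleted parents. These types are neutral. Subtract them, and add $3^n\|\varphi|_{E_y}\|$ to all cells with $v_I=x$ and $v_Y=y$.

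The net effect is to subtract a copy of $\varphi|_E$ for every value of $w$. The remainder $\psi_1$ vanishes on $E$, is non-signalling for $G$, and has $\|\psi_1\|\le K\rho$.

*Step 2: remove the signals that pass through $Y$.* Let $\bar\psi$ denote a table $\psi$ with $Y$ summed out. Write $\equiv$ for equality modulo tables that are non-signalling for $G-Y$. We will make the remainder satisfy $\bar\psi\equiv0$.

Call $d$ and $d'$ *linked* if every coordinate in which they differ has as a parent either $Y$ or another such coordinate. This relation is symmetric. Any $d$ is joined to $0$ by at most $2n$ links: to reset one coordinate, change all coordinates on a path from $Y$ to it, and then restore all but the last.

Given linked $d,d'$, take a detector at $(a^*,c)$ with $\{y^+,y^-\}=\{0,1\}$, ordered so that $Y_t(x)=0$. Let the descendants of $Y$ equal $d$ in context $a^*$ and $d'$ elsewhere. This is possible because each coordinate that must change can read a parent that changes. Compare this type $t$ with the one whose descendants are constantly $d'$, which is a type of $G-Y$ once $Y$ is dropped. This gives
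$$\bar\delta_t\equiv e(a^*,c,d)-e(a^*,c,d').$$

Deleting $Y$ does not alter ancestry among its non-descendants. So $\sum\bar\psi_1(a,c,d)\,e(a,c,0)\equiv0$, and
$$\bar\psi_1\equiv\sum_{a,c,d}\bar\psi_1(a,c,d)\,\big[e(a,c,d)-e(a,c,0)\big].$$
Expand each bracket along a chain of links, reversing the chain when the coefficient is negative. Subtract the corresponding detectors, whose total weight is at most $2nK\rho$. The remainder $\psi_2$ vanishes on $E$, satisfies $\bar\psi_2\equiv0$, and has norm $\rho_2\le3nK^2\rho$.

*Step 3: clear the other cells with $Y\ne0$.* For each $v$ with $v_Y\ne0$, add $\lambda_v=\max_a|\psi_2(a,v)|$ to every cell $(a,v)$. If $v_I=x$, also subtract $\lambda_v$ times the table of the following neutral type. Each critical variable in $B\setminus I$ outputs its value in $v$ if its parents match $(w^0,v)$, and a different value otherwise, which is $0$ for $Y$. All other variables are constant at $v$. This type has outcome $v$ when $w=w^0$, and has $Y=0$ when $w\ne w^0$.

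The remainder is now zero on $E$ and nonnegative on every other cell with $Y\ne0$. Cancel each such cell $(a^*,c,y,d)$ with the detector that has $y^+=y$, $y^-=0$ and descendants constant at $d$. This detector has no other cell with $Y\ne0$. It is neutral because the cell lies outside $E$.

We have $\sum_v\lambda_v\le\rho_2$, and the detectors have total weight at most $(K+1)\rho_2$. So the remainder $\psi_3$ satisfies
$$\|\psi_3\|\le(1+3K+K^2)\rho_2\le 9nK^4\rho .$$
No variable reads $Y$ in the types of this step, so $\bar\psi_3\equiv0$.

*Step 4: clear the cells with $Y=0$.* The table $\psi_3$ is supported on these cells and is non-signalling for $G-Y$. Apply Lemma 13 to that graph, and extend the types by making $Y$ constantly $0$. They are neutral.

The null tables added in all steps total at most $3^n\rho+\rho_2$ on cells with $Y\ne0$, and $3^n\|\psi_3\|$ on cells with $Y=0$. Both are at most $\lambda$. What is missing from $\lambda\mathbf 1$ is a nonnegative null table, which we treated first. ∎

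*Proof of Theorem 6.* (a) The distributions $\pi$ in the statement form a simplex. At each vertex, all but at most one of the inequalities are tight. By Proposition 4, convexity and relabelling of $Y$, it suffices to find a model with $\mathbb P(Y(x)=y)=\beta(p_y)$ for every $y\ne0$.

Let $\eta$ be the left side of (4), and let $\nu$ be the null table that agrees with $p$ in one fixed context. For $y\ne0$, let $r_y$ be optimal in (3) for $p_y$, and put $s_y=r_y-p_y\ge0$. The restriction of $\nu+\eta\mathbf 1$ to $E_y$ is feasible in (3). Comparing masses gives $\sum_{y,z,u}s_y(z,u)\le2KD\eta$.

For each cell $(z^*,u)$ of $E_y$, define a type $g=g(y,z^*,u)$ as follows.

- Each variable $j\in B'$ that reaches the hub by a path containing no other treatment outputs $u_j$ if its parents match the cell, and a different value otherwise.
- The hub departs from its value in $x$ exactly when its parents match the cell.
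- All other variables are constant at their values in the cell.

Then $Y_g(x)=y$. Every instrument reaches the hub by such a path, so in the contexts $(z,w^0)$ the treatments equal $x$ exactly when $z\ne z^*$. The behaviour of $B'$ in these contexts is that of a type $g'$ of $G'$ with $h_{g'}(z^*)=u$. Hence
$$\delta_g|_{E_y}=\delta_{g'}-e(z^*,u).$$

Let $p^\circ=p-\sum_{y\ne0}\sum_{z^*,u}s_y(z^*,u)\,\delta_{g(y,z^*,u)}$. For $y\ne0$,

$$p^\circ|_{E_y}=r_y-\sum_{z^*,u}s_y(z^*,u)\,\delta_{g'}, \tag{6}$$

which is non-signalling for $G'$. So Lemma 7 applies to $\varphi=p^\circ-\nu$, whose norm is at most $3K^2D\eta$. Since $n3^n\le2\cdot4^n\le2D^2$ and $D\ge4$,
$$\lambda\le54K^6D^3\eta\le T^6\eta\le\min\nu .$$
Therefore $p^\circ=(\varphi+\lambda\mathbf 1)+(\nu-\lambda\mathbf 1)$ is a nonnegative combination of neutral types. Together with the types $g$, these form a model for $p$.

By (5) and (6), the neutral types with $Y_t(x)=y$ have total weight $|r_y|-\sum s_y$. The types $g$ contribute $\sum s_y$. The total is $|r_y|=\beta(p_y)$.

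(b) Start from the uniform table. In one cell $(z^*,u)$ of $E_y$, move mass $\varepsilon>0$ to a different value of $Y$. The result is non-signalling because $Y$ descends from every context variable. By Lemma 13 it is compatible for small $\varepsilon$.

Let $m$ be the mass of $E_y$ in any context $(z,w^0)$ with $z\ne z^*$. Then $\beta(p_y)=m$. Suppose a model attains this value. Every type in its support with $Y_t(x)=y$ must then have treatments $x$ in all these contexts.

Fix such a type and a treatment $i$. Since $i$ is not a hub, some instrument does not affect the parents of $i$ under the intervention. Change that instrument in $z^*$. In the new context the function of $i$ returns $x_i$, so it also returns $x_i$ on the parent values arising at $z^*$ under the intervention. This holds for every treatment. By induction along $G$, the treatments equal $x$ at $z^*$ without intervention. So $E_y$ has mass $m$ there, whereas its mass is $m-\varepsilon$. Since $\alpha_L$ is attained, $\alpha_L>m$. ∎

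## 4 Bounds in Closed Form

Bound (2) picks the instrument value that makes the event $\{X=x,Y=y\}$ most likely. With several instruments, one can set them in turn and base each choice on the variables already determined. We ask when such policies attain the envelope.

Let $N_i\subseteq B'$ be the non-descendants of instrument $i$ in $G'$. For $S\subseteq Z$, put $N_S=\bigcap_{i\in S}N_i$, with $N_\emptyset=B'$. These are the variables that are determined while the instruments in $S$ remain unset. Starting from $F_\emptyset=f$, define

$$F_S(z_{Z\setminus S},u_{N_S})=\max_{i\in S}\ \max_{z_i}\sum_{u_{N_{S\setminus i}\setminus N_S}}F_{S\setminus i},\qquad \sigma(f)=\sum_{u_{N_Z}}F_Z. \tag{7}$$

For a non-signalling table $r$, each $F_S$ is the marginal of $r$ on $N_S$, whichever choices are made in the maxima. Hence $\sigma(r)=|r|$, and monotonicity gives $\sigma(f)\le\beta(f)$.

**Definition 8 (Exclusion cycle).** An *exclusion cycle* consists of $k\ge3$ distinct instruments $1,\dots,k$ and distinct variables $U_1,\dots,U_k\in B'$ such that $U_j\in N_i$ exactly when $j\in\{i,i+1\}$ modulo $k$.

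**Theorem 9 (Closed form).** If there is no exclusion cycle, then $\beta(f)=\sigma(f)$ for every $f$. If there is one, then some table $f$ with entries in $\{0,1\}$ has $\beta(f)\notin\mathbb Z$, and so $\beta(f)>\sigma(f)$.

There is no exclusion cycle when there are at most two instruments, or when the sets $N_i$ are nested. Each of Examples A–G of Shridharan and Iyengar (2023) has at most one instrument. For a single instrument with non-descendants $N$, the sharp lower bound on weak tables is
$$\alpha_L=\sum_{u_N}\max_z\sum_{u_{B'\setminus N}}p(u,x,y\mid z,w^0).$$

Graph (1) has an exclusion cycle. For binary variables let $z(u,b)=(u_3\oplus b,\ u_1\oplus b,\ u_2\oplus b)$. The proof below yields the valid bound

$$\mathbb P(Y(x)=y)\ \ge\ \frac12\sum_{u\in\{0,1\}^3}\ \sum_{b\in\{0,1\}}p\big(u,x,y\mid z(u,b)\big). \tag{8}$$

Here each instrument is set from the biomarker of the preceding one, in a circle. No experiment can do this, yet on some weak tables (8) is sharp and exceeds the value of every sequential policy.

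The circular rule is the classical process without causal order of Baumeler, Feix and Wolf (2014). Baumeler and Wolf (2016) studied the polytope of such processes and its fractional vertices. Oreshkov, Costa and Brukner (2012) showed that two classical parties always admit an order, and the duality with non-signalling envelopes appears in Chiribella and Ebler (2016). Those works concern parties with separate inputs. Theorem 9 covers every pattern of ancestry.

*Proof of Theorem 9.* Suppose there is no exclusion cycle. We use the following result. If a family of sets of variables has no cycle of the form in Definition 8, then it is an acyclic hypergraph (Fagin, 1983). On an acyclic hypergraph, finite nonnegative measures that agree on all pairwise intersections are the marginals of one nonnegative measure (Vorob'ev, 1962).

By downward induction on $|S|$, we construct $r_S(z_{Z\setminus S},u_{N_S})\ge F_S$ whose marginal on $N_{S\cup i}$ is $r_{S\cup i}$ for every $i\notin S$. Put $r_Z=F_Z$. For smaller $S$, fix $z_{Z\setminus S}$ and define
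$$d_i=r_{S\cup i}-\big(\text{marginal of }F_S\text{ on }N_{S\cup i}\big),\qquad i\notin S.$$
By (7), $d_i\ge0$. On $N_{S\cup\{i,j\}}$, both $d_i$ and $d_j$ have marginal equal to $r_{S\cup\{i,j\}}$ minus the marginal of $F_S$. The sets $N_S\cap N_i$ have no cycle, so the $d_i$ are marginals of some $d\ge0$ on $N_S$. Put $r_S=F_S+d$. In the end $r_\emptyset$ is non-signalling, dominates $f$, and has mass $\sigma(f)$.

Now suppose there is an exclusion cycle. Our table $f$ is supported on cells where the variables and instruments of the cycle take values in $\{0,1\}$ and all others are $0$. In lower bounds we merge all nonzero values of each $U_j$. In upper bounds we use deterministic tables in which each $U_j$ is a function of the instruments it descends from, and all other variables are $0$. These are non-signalling and have mass one.

*Case $k\ge4$.* Consider the $k$ constraints $u_i=u_{i+1}$ for $i<k$ and $u_k\ne u_1$. No binary string satisfies all of them. In the context where instrument $i$ alone equals $1$, let $f=1$ on the two cells where $(u_i,u_{i+1})$ satisfies constraint $i$ and the other coordinates are $0$. Let $f=0$ elsewhere.

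If $r\ge f$ is non-signalling, then $r(0,\cdot)$ gives mass at least $2$ to each constraint, because $U_i,U_{i+1}\in N_i$. So $(k-1)|r|\ge2k$.

Conversely, exactly $2k$ strings violate a single constraint. For each, take the deterministic table in which $U_j$ follows the string when all the cycle's instruments it descends from are $0$, and equals $0$ otherwise. Each cell in the support of $f$ lies in $k-1$ of these tables. Giving each the weight $1/(k-1)$ shows that $\beta(f)=2k/(k-1)$, which lies strictly between $2$ and $3$.

*Case $k=3$.* Renumber so that, among the three instruments, $U_j$ descends only from instrument $j$. The sixteen cells $(z(u,b),u)$ have indicator
$$\frac14\Big(1+\sum_{j=1}^3(-1)^{z_j+u_{j-1}+z_{j+1}+u_j}\Big).$$
Sum this against a non-signalling $r$ over $z,u\in\{0,1\}^3$. The marginal on $(U_{j-1},U_j)$ does not depend on $z_{j+1}$, so the $j$th term cancels. The sixteen cells therefore carry total weight $2|r|$. With Proposition 4, this proves (8).

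Let $f$ indicate the five cells with
$$(u,b)=(000,0),\ (111,0),\ (111,1),\ (011,0),\ (001,1).$$
Then $\beta(f)\ge5/2$. Between cyclically consecutive cells of this list, $u_j$ changes only if $z_j$ changes. So each consecutive pair lies in one deterministic table. Half the sum of these five tables dominates $f$, and $\beta(f)=5/2$. ∎

## 5 Dual Integrality

The dual of the pruned LP for the lower bound is

$$\alpha_L=\max\Big\{\sum_{a,v}\theta(a,v)\,p(v\mid a)\ :\ \sum_a\theta(a,h_t(a))\le c(h_t)\ \text{ for all }t\Big\}, \tag{9}$$

where $c(h)=1$ if every type with behaviour $h$ has $Y_t(x)=y$, and $c(h)=0$ otherwise. The greedy heuristic of Shridharan and Iyengar is motivated by their conjecture that (9) always has an optimum with entries in $\{-1,0,1\}$.

**Theorem 10.** Suppose there is a hub. The following are equivalent.

(i) There is no exclusion cycle.

(ii) For every weak table, $\alpha_L=\sigma(p_y)$.

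(iii) For every weak table, (9) has an optimum with entries in $\{0,1\}$.

(iv) For every weak table, (9) has an integer optimum.

Thus the conjecture fails for graph (1), on positive tables arbitrarily close to uniform.

*Proof.* Theorems 6 and 9 show that (i) implies (ii).

Assume (ii), and fix maximizers in (7) for $f=p_y$. Then $\sigma(p_y)$ is a sum over distinct cells of $E_y$. Let $\theta$ indicate these cells. As noted after (7), $\theta\cdot r=|r|$ for every $r$ that is non-signalling for $G'$. For any type $t$, the table $\delta_t|_{E_y}$ is dominated by the table of its behaviour on $B'$ under the intervention, which is non-signalling with mass one. So $\theta\cdot\delta_t\le1$. This product is zero unless $h_t$ meets $E_y$, in which case $c(h_t)=1$. Hence $\theta$ is feasible and optimal. This proves (iii), and (iv) follows.

Finally, suppose there is an exclusion cycle, and take $f$ from Theorem 9. Let $\tilde f$ equal $f$ on $E_y$, $-f$ on $E_{y'}$ for one $y'\ne y$, and $0$ elsewhere. Summing out $Y$ annihilates $\tilde f$, so it is non-signalling for $G$. For a large integer $M$, the table $p=(M\mathbf 1+\tilde f)/(MD)$ is weak. By Theorem 6, $MD\,\alpha_L$ is an integer plus $\beta(f)$, so it is not an integer. But $MD\,p$ has integer entries, so no integer $\theta$ attains $\alpha_L$. ∎

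## 6 The Weakness Assumption

### 6.1 Random models

Condition (4) is typical, under the flat prior, whenever the number of types is much larger than the table.

**Corollary 11.** Suppose there is a hub, and draw $q$ uniformly from the simplex of distributions on $R$. The envelope bounds are sharp for the resulting table with probability at least $1-T^{17}/|R|$. Hence the procedure that uses (3) on weak tables, and the LP over all types otherwise, is always exact and solves LPs whose expected size is polynomial in $T$.

*Proof.* Each cell is produced by $|R|/D$ types. So each entry of $p$ has a beta law with mean $1/D$ and variance at most $1/|R|$. By Chebyshev's inequality, all entries are within $T^{-8}$ of $1/D$, except with probability at most $T^{17}/|R|$. When they are, $\min p\ge1/T$ and (4) holds. The expected number of variables is at most $T+T^{17}$. ∎

The flat prior itself favours weak instruments, so this is not a claim about any particular application.

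### 6.2 Stronger instruments

We have not optimized the exponent in (4), but it cannot be less than $1/4$.

**Proposition 12.** On a fixed graph with a hub, there are compatible tables of arbitrarily large size $T$ that satisfy (4) with $16T^{-1/4}$ in place of $T^{-6}$ and have $\alpha_L>\beta(p_y)$.

*Proof.* Take the edges $Z_j\to U_j$ and $Z_j\to X$ for $j=1,2$, and $X\to Y$. Give each instrument $L\ge16$ values, with $L$ a power of two, and make the other variables binary, so that $T=16L^2$. Let $H$ be an $L\times L$ Hadamard matrix, let $\varepsilon=2/\sqrt L$, and put
$$p(u_1,u_2,x,y\mid z)=\tfrac1{16}\big(1+\varepsilon(-1)^{u_1+u_2+x}H_{z_1z_2}\big).$$
This table satisfies the stated inequality. It is compatible: the confounder draws $U_1,U_2,Y$ uniformly, and $X$ responds to the confounder and to $z$.

For $x=y=1$, the table $p_y$ is non-signalling, so $\beta(p_y)=1/4$. If a model attained this value, the event $Y(1)=1$ would coincide with $\{X=Y=1\}$ in every context. Given that event, $(-1)^{U_1(z_1)+U_2(z_2)}$ would have mean $-\varepsilon H_{z_1z_2}$. Multiply by $H_{z_1z_2}$ and sum over $z$. Since $H$ has operator norm $\sqrt L$, we obtain $\varepsilon L^2\le L^{3/2}$, a contradiction. ∎

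Some restriction is needed even without instruments. In that case Shridharan and Iyengar (2023, Section 4) state that $\alpha_L=p(x,y\mid w^0)$ for all data. This bound is valid but need not be sharp. Take binary variables with edges $W\to X$, $W\to M$ and $X\to M\to Y$, and suppose $(X,M,Y)=(0,w,1)$ in context $w$. Then $Y=1$ for both values of $M$, so $\mathbb P(Y(1)=1)=1$, while the formula gives $0$. Theorem 6 shows that their formula is sharp on weak tables.

## 7 Conclusion

When instruments are weak and reach a common treatment, the sharp bounds use only two facts: the interventional distribution dominates the observed one, and it obeys the exclusion restrictions of the graph. The exponentially large LP then reduces to one smaller than the data. Exclusion cycles determine exactly when sequential policies give a closed form and when integer dual solutions suffice.

The sharpness theorem is local, and its worst-case radius is small. Outside it the envelope bounds remain valid, but we give no guarantee on their quality. We have also treated one outcome under one intervention. Contrasts between interventions, queries with additional observations, and graphs with several independent confounders remain open.

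## Appendix A. A Basic Result

The following lemma is a quantitative form of known facts. Evans (2018) showed that discrete hidden-variable models have full dimension within their equality constraints. Abramsky and Brandenburger (2011) represented non-signalling tables by signed mixtures of deterministic ones.

**Lemma 13.** Consider $G$, or any graph obtained from it by deleting vertices. If $\varphi$ is non-signalling for this graph, then $\varphi+3^n\|\varphi\|\mathbf 1$ is a nonnegative combination of tables of its types.

*Proof.* Write $[s]$ for the point mass at $s$. Expand $[v]=\bigotimes_j\big([0]+([v_j]-[0])\big)$ to obtain
$$\varphi(a,\cdot)=\sum_J\sum_{v_J}\varphi_J(a,v_J)\,\Delta_{v_J},\qquad \Delta_{v_J}=\bigotimes_{j\in J}([v_j]-[0])\otimes\bigotimes_{j\notin J}[0].$$
Here $J$ ranges over sets of non-context variables, $v_J$ over assignments with no zero coordinate, and $\varphi_J$ is the marginal on $J$. This marginal depends only on the context ancestors $A_J$ of $J$. So $\varphi$ is a combination of the tables $1\{a_{A_J}=b\}\,\Delta_{v_J}$. For each $J$, their coefficients have total absolute value at most $\|\varphi\|$.

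Fix one such table. Let every ancestor of $J$ outside $J$ select one child that lies in $J$ or is an ancestor of $J$. Call a context variable $i$ *on* if $a_i=b_i$, and any other selecting variable *on* if it equals $0$. For $J'\subseteq J$, define a type $t_{J'}$ as follows.

- A non-context ancestor outside $J$ outputs $0$ if all variables that selected it are on, and $1$ otherwise.
- A variable $j\in J'$ outputs $v_j$ if all variables that selected it are on, and $0$ otherwise.
- All remaining variables output $0$.

Consider $\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\delta_{t_{J'}}$. If $a_{A_J}=b$, every selecting variable is on and the sum is $\Delta_{v_J}$. Otherwise some $j\in J$ outputs $0$ whether or not it lies in $J'$, and the terms cancel in pairs.

Thus $\varphi$ is a signed combination of tables of types, with total absolute weight at most $\sum_J2^{|J|}\|\varphi\|\le3^n\|\varphi\|$.

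It remains to absorb the negative terms. Relabelling each non-context variable by a cyclic shift turns a type into another type. The tables of all shifts of $t$ sum to $\mathbf 1$. Hence $\mathbf 1-\delta_t$ and $\mathbf 1$ are nonnegative combinations of tables of types, and the claim follows. ∎
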